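# Collective Matrix Completion: Statistical and Computational Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collective matrix completion, $V$ partially observed matrices of sizes $d_u\times d_v$ share their rows, and each has its own exponential family noise. When entries are seen with probability about $p$, the theorem of Alaya and Klopp gives a squared Frobenius error of order $r(d_u+\sum_v d_v)/p$, where $r$ is the rank of the concatenated matrix. We replace this rate by one that also reflects the ranks $r_v$ of the sources. The minimax rate is $\mathrm{df}/p$, with $\mathrm{df}=rd_u+\sum_v r_v(r+d_v)$. Our main result is a polynomial-time estimator whose error under sparse, nearly uniform sampling is $(\mathrm{df}+\Gamma)/p$, for an explicit $\Gamma$ and with no logarithmic factor. This can beat both the collective and the source-by-source rates by a factor $V^{1/3}$. In a range of sampling rates, we prove that polynomial estimators of low degree cannot avoid the term $\Gamma$, up to logarithms.

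## 1. Introduction

Matrix completion is the estimation of a low-rank matrix from noisy observations of some of its entries. For one bounded $d_1\times d_2$ matrix of rank $r$, with entries seen with probability about $p$, the optimal squared Frobenius error is of order $r(d_1+d_2)/p$ (Koltchinskii et al., 2011; Klopp, 2015; Liu and Weng, 2024).

Alaya and Klopp (2019) studied a collection $M=(M^1,\dots,M^V)\in\mathbb R^{d_u\times D}$ of heterogeneous sources, where $D=\sum_vd_v$. In the notation of Sections 2 and 3, their main theorem says that the nuclear norm penalized likelihood estimator satisfies, with probability at least $1-4/(d_u+D)$,

$$
p\|\widehat M-M\|_F^2\le\|\widehat M-M\|_{\Pi,F}^2\le C\Big(\gamma^2+\frac{(U\vee K)^2}{L^4}\Big)\frac{r\big(\mu+\log^3(d_u\vee D)\big)}{p}.\tag{1}
$$

Here $r=\operatorname{rank}(M)$, and $\mu\ge p(d_u\vee D)$ bounds the expected number of observations in a row or a column.

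**Motivations.** Let $r_v$ be the rank of $M^v$. Under nearly uniform sampling, applying (1) to the whole collection or to each source gives the leading terms

$$
\frac{r(d_u+D)}p\qquad\text{and}\qquad\frac{\sum_vr_v(d_u+d_v)}p.\tag{2}
$$

Neither dominates the other. The first charges $r$ parameters to every column, even if its source involves few of the latent factors. The second pays for the rows again in every source. We ask whether both losses can be avoided, and whether this can be done efficiently.

**Main contributions and related literature.** The answers involve two quantities:

$$
\mathrm{df}=rd_u+\sum_vr_v(r+d_v),\qquad
\Gamma=\max\Big\{\sum_vx_v\sqrt{d_ud_v}:\ 0\le x_v\le r_v,\ \sum_vx_v^2\le r^2\Big\}.\tag{3}
$$

- A polynomial-time estimator has error of order $(\mathrm{df}+\Gamma)/p$ under sparse, nearly uniform sampling (Theorems 1 and 2). This is never of larger order than either rate in (2), and it can be polynomially smaller than both. No incoherence or singular value gap is needed.
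- A computationally inefficient estimator attains $\mathrm{df}/p$ under the hypotheses of (1), with no dependence on $\mu$ (Theorem 3). This rate is minimax (Theorem 4).
- In the Gaussian model, if $p$ is not too small, estimators of polylogarithmic degree have error at least $\Gamma/p$ up to logarithms (Theorem 5).

Ashraphijuo et al. (2017) imposed simultaneous constraints on $r,r_1,r_2$ and studied completability without noise. Golubovic et al. (2026) obtained error bounds for group-wise nuclear norm penalties. Agterberg (2026) studied statistical and computational limits for estimating a common subspace. We know of no earlier result giving the rates above for noisy completion.

Several of our ingredients are borrowed. Gram matrices are known to give sharper subspace estimates for unbalanced matrices (Cai et al., 2021). Repeated spectral dimension reduction is used in robust mean estimation (Lai et al., 2016; Bateni et al., 2022). Our allocation of samples to successive halvings follows median elimination (Even-Dar et al., 2006). Gradient steps with an enlarged rank appear in Jain et al. (2014). Theorem 3 follows the penalized sieve method (Barron et al., 1999), and Theorem 5 starts from an inequality of Schramm and Wein (2022).

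The main new steps are a halving lemma that needs only second moments and tolerates dependent batches (Lemma B.1), and a cumulant count that produces exactly $\Gamma$.

**Organization of the paper.** Section 1.1 fixes notation and Section 2 describes the model. Section 3 gives the estimators and their guarantees, and Section 4 gives the lower bounds. Proofs and technical lemmas are in the appendices.

### 1.1. Preliminaries

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Frobenius, operator and entrywise maximum norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros. The letter $e$ denotes a position in $[d_u]\times[D]$, and $v(e)$ is its source. The letters $C,c$ denote positive numerical constants that may change from line to line.

**Definition 1.** A random variable follows a natural exponential family with log-partition function $G$ and parameter $\eta$ if it has density $\exp(\eta x-G(\eta))$ with respect to a fixed measure. For $\eta$ in the interior of the domain of $G$, its mean is $G'(\eta)$ and its variance is $G''(\eta)$.

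## 2. Collective matrix completion

We observe the pairs $(B_e,B_eX_e)$. Here $B_e$ is Bernoulli with unknown mean $\pi_e$, the law of $X_e$ depends on $M_e$, and all the variables $B_e,X_e$ are independent. Put

$$
\|A\|_{\Pi,F}^2=\sum_e\pi_eA_e^2,\qquad \|A\|_B^2=\sum_eB_eA_e^2.
$$

**Assumption 1.** There is $p>0$ such that $\pi_e\ge p$ for all $e$.

For positive integers $\mathbf r=(r;r_1,\dots,r_V)$, define $\mathrm{df}=\mathrm{df}(\mathbf r)$ and $\Gamma$ by (3), and let

$$
\mathscr M(\mathbf r)=\{W\in\mathbb R^{d_u\times D}:\ \operatorname{rank}(W)\le r,\ \operatorname{rank}(W^v)\le r_v\text{ for all }v\}.
$$

We call $\mathbf r$ a *profile* if $r_v\le r\wedge d_v$ for all $v$ and $r\le d_u\wedge\sum_vr_v$. Every $M\ne0$ has the profile $r=\operatorname{rank}(M)$, $r_v=1\vee\operatorname{rank}(M^v)$, so this adds no structural assumption. For a profile,

$$
\mathrm{df}\le2\min\Big\{r(d_u+D),\sum_vr_v(d_u+d_v)\Big\},\qquad
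\Gamma\le\min\Big\{r\sqrt{d_uD},\sum_vr_v\sqrt{d_ud_v}\Big\}.\tag{4}
$$

The second inequality is an equality when all sources have the same size and rank. By Cauchy–Schwarz and $\sum_vx_v\le r\sqrt V$, we also have $\Gamma\le V^{1/4}\mathrm{df}$.

## 3. Exponential family noise

Let $X_e$ follow the family with log-partition function $G_e=G^{v(e)}$ and parameter $M_e$. Throughout, $M$ belongs to $\mathscr C_\infty(\gamma)=\{W:\|W\|_\infty\le\gamma\}$.

**Assumption 2.** For each $v$, the interval $[-\gamma,\gamma]$ lies in the interior of the domain of $G^v$, and $0<L^2\le(G^v)''\le U^2$ on it.

Bound (1) requires these inequalities on the larger interval $[-\gamma-1/K,\gamma+1/K]$.

### 3.1. Estimation procedure

Let $\bar p\le1$ be a known upper bound on the $\pi_e$, and set

$$
\kappa=\frac{\bar pU^2}{pL^2},\qquad\varsigma^2=\gamma^2+U^{-2}.
$$

The procedure takes a profile $\mathbf r$ and a set $S\subseteq[V]$. It alternates gradient steps with projections, which are built by the following routine. Singular vectors come from a full singular value decomposition, and ties are broken by a fixed rule.

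**Algorithm 1: Halve$(Z,Z')$, for $Z,Z'\in\mathbb R^{k\times b}$.**

1. Put $m=\lfloor k/4\rfloor$. Let $\mathcal S_1$ be spanned by the $m$ leading left singular vectors of $Z$. Obtain $Y$ by projecting the columns of $Z$ on $\mathcal S_1^\perp$.
2. Let $\mathcal S_2$ be spanned by the $m$ leading left singular vectors of $YZ'^\top$.
3. Return a $k\times\lfloor k/2\rfloor$ matrix $O$ with orthonormal columns whose range contains $\mathcal S_1+\mathcal S_2$.

For a large numerical constant $C_0\ge32$ and a small one $c_0\le1/2560$, let

$$
\Lambda=\lceil C_0\kappa^2\rceil,\quad q=1-\frac1{8\kappa},\quad T=\lceil16\kappa\log(d_u+D)\rceil,\quad J=\lceil\log_2(d_u+D)\rceil,\quad\omega_i=\frac{c_0}\kappa q^{(T-i)/2}.
$$

There are $T$ rounds. Round $i$ has three phases, each with steps $j=0,\dots,J-1$. Step $j$ uses two batches of weight $\omega_i2^{-j/4}$, and the round ends with one batch of weight $\omega_i$. The weights in round $i$ sum to at most $40\omega_i$, so all weights sum to at most $640c_0\le1/4$.

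Number the batches in order of use, and let $w_t$ be the weight of batch $t$. Independently give each observed entry the label $t_e=t$ with probability $w_t$. All remaining positions get $t_e=\infty$. Given the current estimate $W$, batch $t$ yields the matrix

$$
Z_{t,e}=W_e+\frac{\mathbf 1\{t_e=t\}}{2\bar pU^2w_t}\big(X_e-G_e'(W_e)\big).\tag{5}
$$

**Algorithm 2.** Start from $W=0$. In each round $i=1,\dots,T$, set $P=I_{d_u}$ and $Q_v=I_{d_v}$ and proceed as follows, where $t,t+1$ denote the batches of the current step.

1. *Phase 1.* At each step, and for each $v\notin S$ such that $Q_v$ has at least $\Lambda r_v$ columns, put $\mathcal TZ=(P^\top Z^vQ_v)^\top$. Replace $Q_v$ by $Q_v\cdot\mathrm{Halve}(\mathcal TZ_t,\mathcal TZ_{t+1})$.
2. *Phase 2.* At each step, if $P$ has at least $\Lambda r$ columns, put $\mathcal TZ=(P^\top Z^1Q_1,\dots,P^\top Z^VQ_V)$. Replace $P$ by $P\cdot\mathrm{Halve}(\mathcal TZ_t,\mathcal TZ_{t+1})$.
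3. *Phase 3.* Proceed as in Phase 1 for the sources $v\in S$.
4. Let $\mathcal PZ=(PP^\top Z^vQ_vQ_v^\top)_{v\in[V]}$. Apply $\mathcal P$ to the matrix (5) of the last batch of the round, and call the result $\widetilde W_i$. The new $W$ is $\widetilde W_i$ with its entries clipped to $[-\gamma,\gamma]$.

The estimator $\widehat M$ is the final $W$. Computing it takes $O(\kappa V\log^2(d_u+D))$ singular value decompositions.

With $D_S=\sum_{v\in S}d_v$, define

$$
\Gamma_S=r\sqrt{d_uD_S}+\sum_{v\notin S}r_v\sqrt{d_ud_v},\qquad\Gamma_S'=rD_S+d_u\sum_{v\notin S}r_v.
$$

Our first bound holds for every $S$. It is proved in Appendix A.1.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $M\in\mathscr M(\mathbf r)$ for a profile $\mathbf r$. Then*

$$
\mathbb E\|\widehat M-M\|_F^2\le C\kappa^6\varsigma^2\Big\{\frac{\mathrm{df}+\Gamma_S}p+\Gamma_S'\log(d_u+D)\Big\}.
$$

A closed form follows from a suitable choice of $S$, given in Appendix A.2.

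**Lemma 1.** *There is an explicit $S$ with $\Gamma_S\le\mathrm{df}+2\Gamma$ and $\Gamma_S'\le(r\wedge\sqrt V)(\mathrm{df}+\Gamma)$.*

**Theorem 2.** *Under the hypotheses of Theorem 1, with this choice of $S$,*

$$
\mathbb E\|\widehat M-M\|_F^2\le C\kappa^6\varsigma^2\,\frac{\mathrm{df}+\Gamma}p\,\Big\{1+p(r\wedge\sqrt V)\log(d_u+D)\Big\}.
$$

**Remark 1.** The proof uses only that $X_e$ has mean $G'_e(M_e)$ and variance at most $U^2$, so heavy-tailed noise is allowed. For fixed $U/L$, the number $\kappa$ is bounded whenever the $\pi_e$ are of the same order. This is the regime in which (1) gives (2). If the $\pi_e$ are arbitrary but known, keeping each observation with probability $p/\pi_e$ reduces the problem to $\bar p=p$.

The ranks can be chosen from the data (Appendix A.3).

**Corollary 1.** *Let $M\neq0$, $r=\operatorname{rank}(M)$ and $r_v=d_v\wedge\max_w\operatorname{rank}(M^w)$. A polynomial-time estimator that is given no ranks satisfies Theorem 2 with $\kappa^7$ in place of $\kappa^6$. Given any competing estimator with values in $\mathscr C_\infty(\gamma)$, two calls to it ensure in addition a risk of at most*

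$$
4\kappa\cdot(\text{risk of the competitor under the probabilities }\pi_e/2)+C\kappa^2\varsigma^2d_u/p.
$$

Take the estimator of Alaya and Klopp as the competitor. For bounded $\kappa$, their Frobenius rate is then retained even for dense sampling, where the braces in Theorem 2 are large.

### 3.2. General sampling

Without computational constraints, both $\Gamma$ and $\kappa$ disappear. For each profile $\mathbf r'$, let $\mathscr N(\mathbf r')$ be a maximal subset of $\mathscr M(\mathbf r')\cap\mathscr C_\infty(\gamma)$ whose points are at $\|\cdot\|_B$-distance at least $\sqrt{\mathrm{df}(\mathbf r')}/U$. It is chosen as a function of $B$ alone. Put

$$
\mathscr L(W)=\sum_eB_e\big(G_e(W_e)-X_eW_e\big),\qquad\lambda=C_1\big(1+\log(U/L)\big),
$$

with $C_1$ a large numerical constant. Let $(\widetilde{\mathbf r},\widetilde M)$ minimize $\mathscr L(W)+2\lambda\,\mathrm{df}(\mathbf r')$ over all profiles $\mathbf r'$ and all $W\in\mathscr N(\mathbf r')$.

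**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $M\in\mathscr M(\mathbf r)$ for a profile $\mathbf r$. With probability at least $1-2/(d_u+D)$,*

$$
p\|\widetilde M-M\|_F^2\le\|\widetilde M-M\|_{\Pi,F}^2\le C\Big(\gamma^2+\frac{1+\log(U/L)}{L^2}\Big)\mathrm{df}.
$$

**Remark 2.** This estimator is given neither the ranks nor the $\pi_e$. We have $\mathrm{df}\le4r\mu/p$ and $1+\log(U/L)\le U^2/L^2$. So for every $M\ne0$ and every sampling distribution, this bound is at most a numerical constant times (1).

## 4. Lower bounds

In this section $\pi_e=p$ for all $e$, the vector $\mathbf r$ is a profile, and suprema are over $M\in\mathscr M(\mathbf r)\cap\mathscr C_\infty(\gamma)$. Put

$$
R=\sum_vr_v,\qquad\varrho=\max_v\max\Big\{\frac{r_v}{d_u},\frac{rr_v}{(d_u\wedge R)d_v}\Big\}.
$$

**Theorem 4.** *Under Assumption 2, every estimator $\check M$ satisfies*

$$
\sup_M\mathbb E\|\check M-M\|_F^2\ge c\,\mathrm{df}\,\min\Big\{\frac1{pU^2},\frac{\gamma^2}\varrho\Big\}.
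$$

For sources of equal size and rank, $\varrho\asymp\mathrm{df}/(d_uD)$. The second term in the minimum then corresponds to the trivial risk $\gamma^2d_uD$.

Say that an estimator has *degree $\ell$* if, for each value of $B$, its entries are polynomials of degree at most $\ell$ in the observed $X_e$. The dependence on $B$ is unrestricted.

**Theorem 5.** *Let $X_e\sim\mathcal N(M_e,1)$. Suppose that $p\min(d_u,d_v,r^2)\ge1$ and $\gamma^2p\sqrt{d_ud_v}\ge r_v$ for all $v$. Then every estimator $\check M$ of degree $\ell\ge1$ satisfies*

$$
\sup_M\mathbb E\|\check M-M\|_F^2\ge\frac c{(\ell+\log(d_u+D))^3}\cdot\frac\Gamma p.
$$

Bounds of this kind are a standard form of evidence for computational hardness. They do not rule out all polynomial-time algorithms.

**Remark 3.** Take standard Gaussian noise, $\gamma=1$, $r_v=1$, $d_v=d=V^2$, $r=V^a$, $d_u=V^ad$ and $p=V^{-3/5}$. For large $V$ all the theorems apply, and the braces in Theorem 2 are bounded. The orders of the rates, in units of $d/p$, are as follows.

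| $a$ | Either rate in (2) | Theorem 2 | Minimax rate |
|---|---|---|---|
| $1/3$ | $V^{4/3}$ | $V$ | $V$ |
| $1/2$ | $V^{3/2}$ | $V^{5/4}$ | $V$ |
| $2/3$ | $V^{5/3}$ | $V^{4/3}$ | $V^{4/3}$ |

In the first and last rows, Algorithm 2 is minimax optimal and gains a factor $V^{1/3}$. In the middle row, Theorem 5 shows that estimators of polylogarithmic degree cannot improve on $V^{5/4}$ by more than logarithms.

## 5. Conclusion

The minimax rate of collective matrix completion depends on the joint rank and the source ranks through $\mathrm{df}$. Our efficient estimator pays an additional term $\Gamma$, which low-degree estimators must also pay in the range of Theorem 5. We do not know whether efficient estimators can avoid the dependence on $\kappa$, or the extra factor that appears under dense sampling.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

*Step 1: the batches.* Each entry enters at most one batch, so the batches are dependent. We describe this dependence by a martingale.

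Let $\mathcal F_t$ be generated by the positions and values in batches $1,\dots,t$. Given $\mathcal F_t$, different entries remain independent, and $X_e$ keeps its law on $\{t_e>t\}$. The variables

$$
\chi_{t,e}=\frac{\mathbf 1\{t_e>t\}}{\mathbb P(t_e>t)}\in[0,4/3]
$$

form a martingale in $t$. Its $t$-th increment has conditional variance at most $(4/3)^3\bar pw_t\le4\bar pw_t$.

Fix a round, with current estimate $W$, and define

$$
A_{t,e}=W_e+\frac{\pi_e\chi_{t,e}}{2\bar pU^2}\big(G'_e(M_e)-G'_e(W_e)\big).
$$

Then $\mathbb E[Z_t\mid\mathcal F_{t-1}]=A_{t-1}$. By the mean value theorem,

$$
A_{t,e}-M_e=(1-\theta_{t,e})(W_e-M_e),\qquad\frac{\mathbf 1\{t_e=\infty\}}{2\kappa}\le\theta_{t,e}\le1.\tag{A.1}
$$

Put $N_t=Z_t-A_{t-1}$ and $\Xi_t=A_t-A_{t-1}$. Conditionally on $\mathcal F_{t-1}$, the pairs $(N_{t,e},\Xi_{t,e})$ are centered and independent across $e$. Since $\mathbb E(X_e-G_e'(w))^2\le U^2+4\gamma^2U^4$ for $|w|\le\gamma$, their conditional moments satisfy

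$$
\mathbb EN_{t,e}^2\le\nu_t:=\frac{2\varsigma^2}{\bar pw_t},\qquad
\mathbb E\,\Xi_{t,e}^2\le\bar pw_t(W_e-M_e)^2\le\beta_t:=4\gamma^2\bar pw_t,\qquad|\Xi_{t,e}|\le2\gamma.\tag{A.2}
$$

*Step 2: one step of a phase.* Consider a step with batches $t,t+1$ of weight $w$. Let $\mathcal P$ and $\mathcal P^+$ be the orthogonal projectors of item 4 of Algorithm 2, formed before and after the step. Write

$$
A=A_{t-1},\quad A^+=A_{t+1},\quad\Phi=\|\mathcal PA-M\|_F^2,\quad\Phi^+=\|\mathcal P^+A^+-M\|_F^2.
$$

The difference $\mathcal R=\mathcal P-\mathcal P^+$ is the orthogonal projector $\sum\mathcal T^*O^\perp\mathcal T$. Here the sum is over the calls to Halve in this step, and $O^\perp=I-OO^\top$. Expanding the squares gives

$$
\Phi^+\le\|\mathcal PA^+-M\|_F^2+2\langle\mathcal RA^+,\mathcal RM\rangle.
$$

By (A.2), the first term has conditional mean at most $\Phi+2w\|W-M\|_F^2$ given $\mathcal F_{t-1}$.

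In a given call, the $k\times b$ matrix $\mathcal TM$ has rank at most $s$, where $s=r$ in Phase 2 and $s=r_v$ otherwise. Also $k\ge\Lambda s\ge32s$. Let $(y_l)$ be an $\mathcal F_{t-1}$-measurable orthonormal basis of the row space of $\mathcal TM$. For $\epsilon=1/(32\kappa)$,

$$
2\langle O^\perp\mathcal TA^+,O^\perp\mathcal TM\rangle\le\epsilon\|O^\perp\mathcal TM\|_F^2+\epsilon^{-1}\sum_l\|O^\perp(\mathcal TA^+)y_l\|^2.
$$

Lemma B.1 now gives

$$
\begin{aligned}
\mathbb E\Phi^+\le{}&\mathbb E\Phi+2w\,\mathbb E\|W-M\|_F^2+\epsilon\,\mathbb E\|\mathcal RM\|_F^2\\
&+\frac C\epsilon\sum_{\text{calls}}s\Big\{\frac{\mathbb E\|\mathcal T(A-M)\|_F^2}k+\nu_t(k+\sqrt{kb})+\varsigma^2b\Big\}.
\end{aligned}\tag{A.3}
$$

All the dimensions $k,b$ are deterministic.

*Step 3: one round.* We sum (A.3) over round $i$. The projectors $\mathcal R$ are mutually orthogonal, so

$$
\sum\|\mathcal RM\|_F^2=\|M-\mathcal P_{\rm end}M\|_F^2\le\Phi_{\rm end}.
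$$

Along the halvings of one of the matrices $P,Q_v$, we have $\sum s/k\le2/\Lambda$. By (A.1), $\|\mathcal T(A-M)\|_F$ is at most $\|W-M\|_F$ for $P$, and at most $\|W^v-M^v\|_F$ for $Q_v$. The first terms in braces, multiplied by $s$, therefore total at most $(4/\Lambda)\mathbb E\|W-M\|_F^2$.

Let $\bar\nu=2\varsigma^2/(\bar p\omega_i)$. If the halvings start from dimension $a$, then step $j$ has $k\le a2^{-j}$ and $\nu_t=\bar\nu2^{j/4}$, while $b$ stays fixed. The other terms for this matrix thus total at most

$$
Cs\{\bar\nu(a+\sqrt{ab})+\varsigma^2bJ\}.
$$

The parameters are as follows.

| Phase | $s$ | $a$ | Upper bound on $b$ |
|---|---|---|---|
| 1, for $v\notin S$ | $r_v$ | $d_v$ | $d_u$ |
| 2 | $r$ | $d_u$ | $D_S+\Lambda\sum_{v\notin S}r_v$ |
| 3, for $v\in S$ | $r_v$ | $d_v$ | $\Lambda r$ |

Using $\sqrt{xy}\le x+y$, $r\le d_u$ and $r_v\le d_v$, the total over all three phases is at most $C\Lambda\{\bar\nu(\mathrm{df}+\Gamma_S)+\varsigma^2J\Gamma_S'\}$.

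The range of $\mathcal P_{\rm end}$ lies in $\mathscr M(\Lambda\mathbf r)$ and has dimension at most $\Lambda^2r\sum_vr_v$. Hence

$$
\mathrm{err}_i:=\mathbb E\|\widetilde W_i-M\|_F^2\le\mathbb E\Phi_{\rm end}+\bar\nu\Lambda^2\mathrm{df}.
$$

Set $\widetilde W_0=0$. Clipping does not increase the error, and $1/\epsilon\le\Lambda$. We obtain

$$
(1-\epsilon)\mathrm{err}_i\le\mathbb E\Phi_{\rm start}+\Big(40\omega_i+\frac C{\epsilon\Lambda}\Big)\mathrm{err}_{i-1}+C\Lambda^2\{\bar\nu(\mathrm{df}+\Gamma_S)+\varsigma^2J\Gamma_S'\}.\tag{A.4}
$$

*Step 4: contraction.* Let $H=\widetilde W_{i-1}-M$ and $\phi(x)=x^2\wedge4\gamma^2$. Then $(W_e-M_e)^2\le\phi(H_e)$. Since $\mathcal P$ is the identity at the start of a round, (A.1) gives

$$
\Phi_{\rm start}\le\Big(1-\frac1{2\kappa}\Big)\|H\|_F^2+\frac1{2\kappa}\sum_e\mathbf 1\{t_e<\infty\}\phi(H_e).
$$

The indicators are independent with means at most $1/4$, and $H\in\mathscr M(\Lambda\mathbf r)-\mathscr M(\mathbf r)$. Lemma B.3(i) is uniform over this set, so it applies although $H$ depends on the labels. It yields

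$$
\mathbb E\Phi_{\rm start}\le\Big(1-\frac1{4\kappa}\Big)\mathrm{err}_{i-1}+C\gamma^2\Lambda^2\mathrm{df}.
$$

Choose $c_0$ and $C_0$ so that $40\omega_i+C/(\epsilon\Lambda)\le1/(16\kappa)$ in (A.4). Since $1-3/(16\kappa)\le q(1-\epsilon)$,

$$
\mathrm{err}_i\le q\,\mathrm{err}_{i-1}+C\kappa^4\varsigma^2\Big\{\frac{\mathrm{df}+\Gamma_S}{\bar p\omega_i}+J\Gamma_S'\Big\}.
$$

Finally, $q^T\mathrm{err}_0\le\gamma^2$, $\sum_iq^{T-i}\le8\kappa$ and $\sum_iq^{T-i}/\omega_i\le C\kappa^2$. Iterating the recursion proves the theorem. ∎

### A.2. Proof of Lemma 1

If $\sum_vr_v^2\le r^2$, take $x_v=r_v$ and $S=\emptyset$. Otherwise choose $\theta>0$ so that $x_v=r_v\wedge\theta\sqrt{d_v}$ satisfies $\sum_vx_v^2=r^2$, and take

$$
S=\{v:\ \theta\sqrt{d_v}<r_v,\ d_v\le d_u\}.
$$

In this case $\theta^2D_S\le r^2$, so $r\sqrt{D_S}\le\sum_vx_v^2/\theta\le\sum_vx_v\sqrt{d_v}$.

In both cases $x$ is feasible in (3), and so $r\sqrt{d_uD_S}\le\Gamma$. As $D_S\le Vd_u$, this gives $rD_S\le\sqrt V\,\Gamma$. We also have $rD_S\le r\sum_{v\in S}r_vd_v$.

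The sources with $x_v=r_v$ contribute at most $\Gamma$ to $\Gamma_S$. Their ranks sum to at most $r^2\wedge r\sqrt V$, so they contribute at most $(r\wedge\sqrt V)rd_u$ to $\Gamma'_S$. Every other $v\notin S$ has $d_v>d_u$, and contributes at most $r_vd_v$ to either quantity. Adding these bounds proves the lemma, and Theorem 2 follows. ∎

### A.3. Proof of Corollary 1

For powers of two $s'\le r'<2d_u$, form the profile with source ranks $r'_v=s'\wedge d_v\wedge d_u$ and joint rank $r'\wedge d_u\wedge\sum_vr'_v$. There are at most $Cd_u$ such profiles, and one of them lies between $\mathbf r$ and $2\mathbf r$.

Split all positions into sets $I_1,I_2$ by fair coins. The observations in $I_1$ follow the model with probabilities $\pi_e/2$. From them compute the estimator of Theorem 2 for each listed profile, and the competitor if there is one. Call the results $W_1,\dots,W_m$, and condition on the split and on these matrices.

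Let $\Sigma_j$ be $\mathscr L(W_j)-\mathscr L(M)$ with the sum restricted to $I_2$, and let $\hat\jmath$ minimize $\Sigma_j$. This choice does not require knowing $M$. With $\Delta=W_j-M$,

$$
\Sigma_j=\sum_{e\in I_2}B_e\{b_e-(X_e-\mathbb EX_e)\Delta_e\},\qquad L^2\Delta_e^2/2\le b_e\le U^2\Delta_e^2/2.
$$

Writing $a_j=\mathbb E\Sigma_j$, we get $\operatorname{Var}\Sigma_j\le ha_j$ with $h=2U^2(\gamma^2+L^{-2})$. The inequality $(|y|-a/2)_+\le y^2/(2a)$ gives $\mathbb E(|\Sigma_j-a_j|-a_j/2)_+\le h/2$. Therefore

$$
\mathbb Ea_{\hat\jmath}\le2\mathbb E\Sigma_{\hat\jmath}+mh\le2\min_ja_j+mh,
$$

and so

$$
\mathbb E\sum_{e\in I_2}(W_{\hat\jmath}-M)_e^2\le2\kappa\min_j\|W_j-M\|_F^2+4\kappa^2\varsigma^2m/p.
$$

Use $W_{\hat\jmath}$ on $I_2$, and exchange the roles of the two sets to estimate $M$ on $I_1$. Adding the two bounds and taking expectations proves both claims. ∎

### A.4. Proof of Theorem 3

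Condition on $B$ and write $\mathrm{df}'=\mathrm{df}(\mathbf r')$. For $W\in\mathscr C_\infty(\gamma)$,

$$
\mathbb E\exp\frac{\mathscr L(M)-\mathscr L(W)}2=\exp\sum_eB_e\Big\{G_e\Big(\frac{M_e+W_e}2\Big)-\frac{G_e(M_e)+G_e(W_e)}2\Big\}\le\exp\Big(-\frac{L^2}8\|W-M\|_B^2\Big).
$$

For an integer $j\ge1$, consider the points of $\mathscr N(\mathbf r')$ within $\|\cdot\|_B$-distance $4j\sqrt{\mathrm{df}'}/L$ of $M$. Lemma B.2, applied to their differences from one of them, bounds their number by $(16jU/L)^{C\mathrm{df}'}$. For $C_1$ large, it follows that

$$
\sum_{W\in\mathscr N(\mathbf r')}\exp\Big(-\frac{L^2}{16}\|W-M\|_B^2\Big)\le\Big\{\sum_{j\ge1}(16jU/L)^C\exp(-(j-1)^2)\Big\}^{\mathrm{df}'}\le\exp\big((\lambda/2-1)\mathrm{df}'\big).
$$

Also $\sum_{\mathbf r'}\exp(-\mathrm{df}')\le1$, because $\mathrm{df}'\ge r'+\sum_vr_v'$. Hence the sum over all $(\mathbf r',W)$ of

$$
\exp\Big\{\frac{\mathscr L(M)-\mathscr L(W)}2+\frac{L^2}{16}\|W-M\|_B^2-\frac\lambda2\mathrm{df}'\Big\}
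$$

has mean at most one. By Markov's inequality, with probability at least $1-\exp(-\mathrm{df})$, all these pairs satisfy

$$
\frac{L^2}8\|W-M\|_B^2\le\mathscr L(W)-\mathscr L(M)+\lambda\,\mathrm{df}'+2\,\mathrm{df}.
$$

By maximality, some $W_0\in\mathscr N(\mathbf r)$ has $\|W_0-M\|_B^2\le\mathrm{df}/U^2$. The variable $\mathscr L(W_0)-\mathscr L(M)$ has mean at most $\mathrm{df}/2$ and variance at most $\mathrm{df}$. So it is at most $2\,\mathrm{df}$ with probability at least $1-1/\mathrm{df}$. On both events, the definition of $\widetilde M$ gives

$$
\frac{L^2}8\|\widetilde M-M\|_B^2+\lambda\,\mathrm{df}(\widetilde{\mathbf r})\le(2\lambda+4)\mathrm{df}.
$$

Now apply Lemma B.3(ii) with $\zeta=B$ and $x=\mathrm{df}+\mathrm{df}'$, and take a union bound over $\mathbf r'$. With probability at least $1-\exp(-\mathrm{df})$,

$$
\|\widetilde M-M\|_{\Pi,F}^2\le3\|\widetilde M-M\|_B^2+C\gamma^2\big(\mathrm{df}+\mathrm{df}(\widetilde{\mathbf r})\big).
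$$

The last two displays give the bound. The failure probability is at most $2/\mathrm{df}\le2/(d_u+D)$. ∎

### A.5. Proof of Theorem 4

Split the columns of source $v$ into $r_v$ nearly equal pieces, giving $R$ pieces in all. We use three partitions of the positions into cells.

1. Split the rows into $r$ nearly equal groups. A cell is a row group times a piece. There are $rR$ cells.
2. Distribute the pieces as evenly as possible among $r$ classes. A cell is a row times a class. There are $rd_u$ cells.
3. Bisect the rows repeatedly to get nested partitions into $1,2,4,\dots$ nearly equal groups. In source $v$, use the finest partition with at most $r_v$ groups. A cell is a group times a column. There are at least $\sum_vr_vd_v/2$ cells.

In each case, matrices that are constant on cells belong to $\mathscr M(\mathbf r)$, and every cell has at least $1/(4\varrho)$ positions. One of the three partitions has at least $\mathrm{df}/4$ cells, and we use that one.

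On a cell with $b$ positions, allow the values $0$ and $h$, where

$$
bh^2=\delta:=\min\{1/(pU^2),\ \gamma^2/(4\varrho)\}.
$$

Then $h\le\gamma$. Changing one cell changes the law of the data by at most $pbU^2h^2/2\le1/2$ in Kullback–Leibler divergence, hence by at most $1/2$ in total variation. Under independent uniform choices of the cell values, any estimator therefore has mean squared error at least $\delta/16$ on each cell. Summing over the cells, as in Assouad's lemma, proves the theorem. ∎

### A.6. Proof of Theorem 5

*Step 1: the prior.* Let $x$ attain the maximum in (3), and let $\epsilon=c_1(\ell+\log(d_u+D))^{-3}$ with $c_1$ small. Set

$$
M^v=\lambda_v\mathsf A\mathsf B^v\mathsf C^v,\qquad\lambda_v^2=\frac{\epsilon x_v}{prr_v\sqrt{d_ud_v}}.
$$

The factors have sizes $d_u\times r$, $r\times r_v$ and $r_v\times d_v$, and independent standard Gaussian entries. Then $M\in\mathscr M(\mathbf r)$ and $\mathbb E\|M\|_F^2=\epsilon\Gamma/p$.

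We use Theorem 2.2 of Schramm and Wein (2022). Suppose a random vector $\theta$ is observed with independent standard Gaussian noise, and $\xi$ is a function of $\theta$. Then every polynomial $f$ of degree at most $\ell$ in the observation satisfies

$$
\mathbb E(f-\xi)^2\ge\mathbb E\xi^2-\sum_{|\alpha|\le\ell}\frac{\mathrm{cum}_\alpha^2}{\alpha!},
$$

where $\mathrm{cum}_\alpha$ is the joint cumulant of $\xi$ and $\alpha_i$ copies of each $\theta_i$. It suffices that $(\xi,\theta)$ be independent of the noise, since replacing $\xi$ by $\mathbb E[\xi\mid\theta]$ changes neither $\mathbb E f\xi$ nor these cumulants.

Apply this conditionally on $B$ to each entry of $M$, and average over $B$:

$$
\mathbb E\|\check M-M\|_F^2\ge\frac{\epsilon\Gamma}p-\sum_{m=1}^{\ell+1}\frac{T_m}{(m-1)!},\qquad T_m=\sum_{e_1,\dots,e_m}p^{|\{e_2,\dots,e_m\}|}\,\mathrm{cum}(M_{e_1},\dots,M_{e_m})^2.\tag{A.5}
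$$

*Step 2: diagrams.* A joint cumulant of products of centered Gaussian variables is the sum, over the pairings that connect all the products, of the products of covariances (Peccati and Taqqu, 2011). So $T_m=0$ for odd $m$.

For $m=2h$, a contributing pairing consists of three perfect matchings $\mathfrak m_1,\mathfrak m_2,\mathfrak m_3$ of $[m]$, one for each factor, whose union is connected. Positions paired by $\mathfrak m_1$ must share their row, those paired by $\mathfrak m_2$ their source, and those paired by $\mathfrak m_3$ their column.

Let $c_{ij}$ be the number of cycles of $\mathfrak m_i\cup\mathfrak m_j$. Each cycle $\mathcal C$ of $\mathfrak m_2\cup\mathfrak m_3$ lies in one source $v(\mathcal C)$. The inner index in $[r]$ is constant along each cycle of $\mathfrak m_1\cup\mathfrak m_2$, and the inner index in $[r_v]$ is constant along each $\mathcal C$. A compatible triple of matchings therefore contributes

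$$
r^{c_{12}}\prod_{\mathcal C}r_{v(\mathcal C)}\lambda_{v(\mathcal C)}^{|\mathcal C|}.\tag{A.6}
$$

Gluing a disc along every two-coloured cycle produces a connected closed surface with $2h$ vertices and $3h$ edges. Its Euler characteristic is at most two, so

$$
c_{12}+c_{23}+c_{13}\le h+2.\tag{A.7}
$$

*Step 3: counting.* Fix a triple and the sources $v(\mathcal C)$. The rows and columns of a compatible sequence $(e_l)$ have at most $h^{2h}$ equality patterns. Consider a pattern with $n_0$ distinct rows, and $n_v$ distinct columns in source $v$. Then $n_0\le h$ and $n_v\le h_v$, where $h_v$ counts the pairs of $\mathfrak m_3$ in source $v$.

View the $e_l$ as edges between rows and columns. Each cycle of $\mathfrak m_1\cup\mathfrak m_3$ traces a closed walk. Deleting the single step $e_1$ leaves its walk connected on the same vertices. So the graph with edges $e_2,\dots,e_m$ has at most $c_{13}$ components, and

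$$
|\{e_2,\dots,e_m\}|\ge n_0+\sum_vn_v-c_{13}.
$$

Since $pd_u\ge1$ and $pd_v\ge1$, the sum of $p^{|\{e_2,\dots,e_m\}|}$ over the sequences with this pattern is at most

$$
p^{-c_{13}}(pd_u)^{n_0}\prod_v(pd_v)^{n_v}\le p^{-c_{13}}\prod_{\mathcal C}\Big(p\sqrt{d_ud_{v(\mathcal C)}}\Big)^{|\mathcal C|}.
$$

Multiply by the square of (A.6) and sum over the sources. As $|\mathcal C|\ge2$ and $x_v\le r_v$, each cycle $\mathcal C$ gives the factor

$$
\sum_vr_v^2\Big(\frac{\epsilon x_v}{rr_v}\Big)^{|\mathcal C|}\le(\epsilon/r)^{|\mathcal C|}\|x\|^2.
$$

We have $\|x\|^2\le r^2$. We also have $\|x\|^2\le\Gamma$, because $x_v\le r_v\le\sqrt{d_ud_v}$. Use the second bound for one cycle and the first for the others. By (A.7) and $pr^2\ge1$, the total for one triple is at most

$$
h^{2h}p^{-c_{13}}r^{2(c_{12}+c_{23}-h-1)}\epsilon^{2h}\Gamma\le h^{2h}(pr^2)^{1-c_{13}}\epsilon^{2h}\frac\Gamma p\le h^{2h}\epsilon^{2h}\frac\Gamma p.
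$$

There are at most $((2h-1)!!)^3$ triples. Cauchy–Schwarz and $((2h-1)!!)^2\le(2h)!$ give

$$
\frac{T_{2h}}{(2h-1)!}\le\frac{((2h-1)!!)^6h^{2h}}{(2h-1)!}\epsilon^{2h}\frac\Gamma p\le\big((2h)^3\epsilon\big)^{2h}\frac\Gamma p.
$$

For $c_1$ small, $(\ell+1)^3\epsilon\le1/2$. The sum in (A.5) is then at most $\epsilon^2(\Gamma/p)\sum_{h\ge1}(2h)^64^{1-h}\le\epsilon\Gamma/(2p)$. So the Bayes risk of $\check M$ is at least $\epsilon\Gamma/(2p)$.

*Step 4: bounded entries.* Gaussian hypercontractivity states that $\|f\|_{L^u}\le(u-1)^{d/2}\|f\|_{L^2}$ for $u\ge2$ and polynomials $f$ of degree $d$ (Janson, 1997). By hypothesis, $\mathbb EM_e^2\le\epsilon\gamma^2$. Hence the event $\mathcal A=\{\|M\|_\infty>\gamma\}$ has probability at most $d_uD(u^3\epsilon)^{u/2}$. Taking $u=C(\ell+\log(d_u+D))$ and $c_1$ small makes this at most $3^{-6\ell}/4$.

Given $B$, each entry $f$ of $\check M-M$ has degree at most $3\ell$ in independent Gaussian variables. Thus

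$$
\mathbb E[f^2\mathbf 1_{\mathcal A}]\le3^{3\ell}\,\mathbb P(\mathcal A)^{1/2}\,\mathbb Ef^2\le\tfrac12\mathbb Ef^2.
$$

At least half of the Bayes risk therefore comes from matrices in $\mathscr C_\infty(\gamma)$, and the supremum is at least $\epsilon\Gamma/(4p)$. ∎

## Appendix B. Technical lemmas

### B.1. The halving lemma

**Lemma B.1.** *Consider a call $O=\mathrm{Halve}(\mathcal TZ_t,\mathcal TZ_{t+1})$ of Algorithm 2 on $k\times b$ matrices, with $\operatorname{rank}(\mathcal TM)\le s$ and $1\le s\le k/32$. For every $\mathcal F_{t-1}$-measurable unit vector $y\in\mathbb R^b$,*

$$
\mathbb E\big[\|O^\perp(\mathcal TA_{t+1})y\|^2\mid\mathcal F_{t-1}\big]\le C\tau^2,\qquad\tau^2=\frac{\|\mathcal T(A_{t-1}-M)\|_F^2}k+\nu_t(k+\sqrt{kb})+\varsigma^2b.
$$

*Proof.* Condition on $\mathcal F_{t-1}$. Write $\nu=\nu_t$ and $\beta=\beta_t$, so that $\nu\beta\le8\varsigma^4$ and $\beta\le4\varsigma^2\le2\nu$. Let $A,F,N,\Xi,N'$ be the images under $\mathcal T$ of $A_{t-1},M,N_t,\Xi_t,N_{t+1}$, and put $E=A-F$. The inputs of Halve are

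$$
Z=A+N,\qquad Z'=A+\Xi+N'.
$$

Since $\mathcal T^*$ is an isometry, (A.2) gives $\mathbb E\langle N,H\rangle^2\le\nu\|H\|_F^2$ and $\mathbb E\langle\Xi,H\rangle^2\le\beta\|H\|_F^2$ for fixed $H$. The first bound also holds for $N'$ given $\mathcal F_t$. As $F$ has rank at most $s$, the Eckart–Young and Weyl inequalities give

$$
\|Y\|_F\le\|Z-F\|_F,\qquad\|Y\|^2=\sigma_{m+1}(Z)^2\le\frac8k\|Z-F\|_F^2.\tag{B.1}
$$

*Step 1.* We show that, for every fixed $z\in\mathbb R^k$,

$$
\mathbb E\|Y(N'+\Xi)^\top z\|^2\le C\tau^4\|z\|^2.\tag{B.2}
$$

Take $\|z\|=1$. Since $Y$ is $\mathcal F_t$-measurable,

$$
\mathbb E\|YN'^\top z\|^2\le\nu\,\mathbb E\|Y\|_F^2\le\nu\|E\|_F^2+\nu^2kb\le2\tau^4.
$$

The matrix $\Xi$ is not independent of $Y$, so we compute a mixed moment. For $H,H'\in\mathbb R^{d_u\times D}$ of unit Frobenius norm, expanding and using independence across entries gives

$$
\mathbb E\big[\langle N_t,H\rangle^2\langle\Xi_t,H'\rangle^2\big]\le3\nu\beta+4\gamma^2\nu\sum_eH_e^2H_e'^2.
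$$

Now $\|N\|_F^2$ is a sum of $\langle N_t,H\rangle^2$ over $kb$ orthonormal matrices $H$, for which $\sum_HH_e^2\le1$. Likewise $\|\Xi^\top z\|^2$ is a sum of $\langle\Xi_t,H'\rangle^2$ over $b$ unit matrices $H'$. Therefore

$$
\mathbb E\big[\|Z-F\|_F^2\|\Xi^\top z\|^2\big]\le2\big(\beta b\|E\|_F^2+3\nu\beta kb^2+4\gamma^2\nu b\big)\le Ck\tau^4.
$$

With the second inequality of (B.1), this proves (B.2).

*Step 2.* We show that

$$
\mathbb E\,\sigma_{m+1}(YZ'^\top)^2\le C\tau^4.\tag{B.3}
$$

Let $P_1^\perp$ be the projector on $\mathcal S_1^\perp$. Then

$$
YZ'^\top=\big(YF^\top+P_1^\perp FE^\top\big)+P_1^\perp EE^\top+\Upsilon,\qquad\Upsilon=P_1^\perp NE^\top+Y(N'+\Xi)^\top.
$$

The first bracket has rank at most $2s\le m/4$. With $j=\lfloor m/4\rfloor$, we have $j+1\ge k/32$, and Weyl's inequality gives

$$
\sigma_{m+1}(YZ'^\top)\le\sigma_{j+1}(EE^\top)+\sigma_{j+1}(\Upsilon)\le\frac{32\|E\|_F^2}k+\sqrt{\frac{32}k}\,\|\Upsilon\|_F.
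$$

Moreover, $\mathbb E\|NE^\top\|_F^2\le\nu k\|E\|_F^2\le k\tau^4$. Summing (B.2) over an orthonormal basis then shows $\mathbb E\|\Upsilon\|_F^2\le Ck\tau^4$. This proves (B.3).

*Step 3.* Let $y_1$ be the projection of $y$ on the right singular vectors of $A$ whose singular values exceed $\tau$. Then $\|A(y-y_1)\|\le\tau$, and $y_1=A^\top z$ for a fixed $z$ with $\|z\|\le1/\tau$. Since $O^\perp Z=O^\perp Y$,

$$
O^\perp Ay_1=O^\perp YZ'^\top z-O^\perp Y(N'+\Xi)^\top z-O^\perp Ny_1.
$$

By construction, $\|O^\perp YZ'^\top\|\le\sigma_{m+1}(YZ'^\top)$. Hence (B.3), (B.2) and $\mathbb E\|Ny_1\|^2\le\nu k$ give $\mathbb E\|O^\perp Ay\|^2\le C\tau^2$. Finally,

$$
\mathbb E\|(\mathcal TA_{t+1}-A)y\|^2\le2\beta k\le4\tau^2.\qquad∎
$$

### B.2. Uniform bounds for the proofs of Theorems 1 and 3

Let $\mathscr H=\mathscr M(\mathbf r')-\mathscr M(\mathbf r'')$ and $k=\mathrm{df}(\mathbf r')+\mathrm{df}(\mathbf r'')$, where $\mathbf r',\mathbf r''$ are arbitrary vectors of positive integers.

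**Lemma B.2.** *Let $|H|^2=\sum_eb_eH_e^2$ with $b_e\ge0$, and let $0<\delta\le\rho$. A subset of $\{H\in\mathscr H:|H|\le\rho\}$ whose points are at distance at least $\delta$ has at most $(2\rho/\delta)^{Ck}$ elements.*

*Proof.* The factorization $W^v=\mathsf A\mathsf B^v\mathsf C^v$ shows that the cone $\mathscr H$ is the image of a cubic polynomial map on $\mathbb R^k$. By Warren's theorem, $m\ge k$ cubic polynomials in $k$ variables realize at most $(66m/k)^k$ sign patterns, zeros included (Goldberg and Jerrum, 1995). So the half-spaces

$$
\Big\{z:\sum_e\sqrt{b_e}H_ez_e>0\Big\},\qquad H\in\mathscr H,
$$

form a class of VC dimension $d\le10k$.

Haussler (1995) proved that, under any probability measure, such a class contains at most $3(d+1)(6/\eta)^d$ sets whose pairwise symmetric differences have measure at least $\eta$. If $|H|=|H'|=1$, the standard Gaussian measure of the symmetric difference of their half-spaces is their angle divided by $\pi$. This is at least $|H-H'|/4$.

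By scaling, assume $\rho=1$. The unit elements of $\mathscr H$ then have a $\delta/8$-net of size $(2/\delta)^{Ck}$. Multiplying its points by the multiples of $\delta/8$ in $[0,1]$ gives a $\delta/4$-net of the ball, which proves the claim. ∎

**Lemma B.3.** *Let $\zeta_e$ be independent Bernoulli variables, and let $\phi(x)=x^2\wedge4\gamma^2$.*

*(i) If $\mathbb E\zeta_e\le1/4$ for all $e$, then*

$$
\mathbb E\sup_{H\in\mathscr H}\Big\{\sum_e\zeta_e\phi(H_e)-\tfrac12\|H\|_F^2\Big\}\le C\gamma^2k.
$$

*(ii) For $x>0$, with probability at least $1-\exp(-x)$, every $H\in\mathscr H$ with $\|H\|_\infty\le2\gamma$ satisfies*

$$
\sum_e(\mathbb E\zeta_e-3\zeta_e)H_e^2\le C\gamma^2(k+x).
$$

*Proof.* Fix numbers $a_e,b_e$ with $a_e^2\le b_e$, and let $\varepsilon_e$ be independent random signs. The process $\sum_e\varepsilon_ea_e\phi(H_e)$ vanishes at zero and has sub-Gaussian increments for $4\gamma|\cdot|$. By Lemma B.2 and the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), its supremum over $|H|\le\rho$ is at most $C_2\gamma\rho\sqrt{k+x}$, with probability at least $1-2\exp(-x)$.

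For $x\ge1$ and $j\ge0$, apply this with radius $\rho_j=16C_2\gamma2^j\sqrt{k+x}$ and with $4^jx$ in place of $x$. Outside an event of probability $4\exp(-x)$, the process is at most $\rho_j^2/16$ on the ball of radius $\rho_j$, for every $j$. It is then at most $|H|^2/4$ whenever $|H|>\rho_0$. Integrating the tail gives

$$
\mathbb E\exp\Big(\frac c{\gamma^2}\sup_{H\in\mathscr H}\Big\{\sum_e\varepsilon_ea_e\phi(H_e)-\frac{|H|^2}4\Big\}\Big)\le\exp(Ck).\tag{B.4}
$$

Let $\zeta'$ be an independent copy of $\zeta$, and let $\mathbb E'$ denote expectation over $\zeta'$. The expression in (i) is at most

$$
\mathbb E'\Big[\sum_ea_e\phi(H_e)-|H|^2/4\Big]\quad\text{with }a=\zeta-\zeta',\ b=1.
$$

The expression in (ii) equals

$$
2\,\mathbb E'\Big[\sum_ea_e\phi(H_e)-|H|^2/2\Big]\quad\text{with }a=\zeta'-\zeta,\ b=\zeta+\zeta'.
$$

In both cases, exchanging $\zeta_e$ and $\zeta'_e$ changes the sign of $a_e$ and preserves $b_e$. We may therefore insert random signs and apply (B.4) conditionally. Jensen's inequality gives (i), and together with Markov's inequality it gives (ii). ∎
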